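# Path coupling without contraction or a global coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bordewich and Dyer bounded the mixing time of a slightly delayed version of a finite Markov chain under two conditions on adjacent states: the coupling does not increase expected distance, and the chain has a positive probability of stepping from one state directly towards the other. Their proof, like later proofs of related bounds, rearranges a coupling of every pair of states and then estimates its meeting time. We prove their theorem, with the same hypotheses and constants, without either step. The argument consists of one inequality for functions on the state space and an induction on time.

*Key words:* Markov chain, mixing time, path coupling, Lipschitz function, Ollivier curvature

## 1 Introduction

The *path coupling* method of Bubley and Dyer [4] bounds the mixing time of a Markov chain using couplings of adjacent states only. It works most smoothly when these couplings strictly reduce expected distance. If they merely do not increase it, the two copies of the chain may stay apart for ever. Bordewich and Dyer [3] showed that one further local condition suffices. If the chain can step from each state directly towards each adjacent state, then adding a small self-loop probability gives a mixing time bound quadratic in the diameter.

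Their proof has two stages. In the first, the local couplings are composed into a global one, and probability is moved between its entries to make the distance fluctuate. The marginals, drift and variance of the result must then be checked. In the second, the meeting time is bounded using a submartingale and optional stopping.

The subject has since been studied under the name of non-negative Ollivier curvature [11], and the proofs of total variation bounds known to us keep both stages. Münch [9] rearranges an optimal transport plan and compares the coupled process with a birth and death chain. Münch and Salez [10] select an extremal optimal coupling, analyse it by an exchange argument, and prove a hitting time estimate for supermartingales. Bai, Cheng and Hua [2, Section 2.1], following Zhou [12], give a short explicit rearrangement and then use optional stopping.

Here we follow a single function under the chain, instead of two copies of the chain. The local couplings are used once, to see that a step does not increase Lipschitz constants. No further coupling is constructed, so there are no marginals to check and no meeting time to estimate. The proof uses no martingale theory, and it quotes neither the path coupling theorem, the coupling lemma nor Kantorovich duality.

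Several ingredients are borrowed. The trade between a self-loop and a step along a geodesic is the idea of [3], and Lemma 3 below can be seen as a dual form of it. Our parabola is the quadratic potential of [3,7]. The Lipschitz form of non-expansion is standard [11], and the envelope we use is given by McShane's formula [8]. Jost, Münch and Rose [6] combined such an envelope with a rearranged transport plan to prove a Liouville theorem. Ding, Liu and Zhou [5] use the gap between two ordered functions at the next vertex of a geodesic to bound volume growth. Propagating a concave modulus of continuity is a familiar method for parabolic equations; see, for example, [1]. Our contribution is the observation that an envelope whose slope is that of a tangent to the parabola makes the global coupling unnecessary.

Section 2 fixes notation and describes the results. Section 3 shows the mechanism on a cycle, and is not needed later. Section 4 contains the whole proof of the main theorem, followed by an application. Section 5 sharpens the constant for transition distance.

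## 2 Background and results

### 2.1 A review of the setting

Let $\mathcal M$ be a Markov chain on a finite set $\Omega$, $|\Omega|\ge2$, with transition matrix $P$ and stationary distribution $\pi$. For $0<\varepsilon<1$, its *mixing time* $\tau(\varepsilon)$ is the least $T$ such that
$$\mathrm{d_{TV}}(P^t(x,\cdot),\pi)=\max_{A\subseteq\Omega}|P^t(x,A)-\pi(A)|\le\varepsilon\qquad(x\in\Omega,\ t\ge T).$$

Let $\mathrm d$ be a metric on $\Omega$ with diameter $D$, and let $S\subseteq\Omega^2$. We assume throughout that $\mathrm d$ is a *path metric* for $S$. That is, any $x,y$ are joined by a *geodesic* $x=z_0,z_1,\dots,z_j=y$ whose consecutive pairs lie in $S$ and satisfy $\sum_i\mathrm d(z_{i-1},z_i)=\mathrm d(x,y)$.

A path coupling provides, for each $(v,w)\in S$, a random pair $(V,W)$ with marginals $P(v,\cdot)$ and $P(w,\cdot)$. It is *non-expanding*, written $\beta\le1$, if
$$\mathbb E[\mathrm d(V,W)]\le\mathrm d(v,w)\qquad\text{for all }(v,w)\in S.$$

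For $f:\Omega\to\mathbb R$, write $Pf(x)=\sum_uP(x,u)f(u)$ and $\operatorname{osc}f=\max f-\min f$. Applying a transition matrix cannot increase $\operatorname{osc}f$. For $b\geq0$, we call $f$ *$b$-Lipschitz* if $f(u)-f(v)\le b\,\mathrm d(u,v)$ for all $u,v$. Logarithms are natural, and random times are independent of the chain.

### 2.2 Our results

Suppose that $\beta\le1$ and that, for each $(v,w)\in S$, a step from $v$ moves at least $\delta>0$ directly towards $w$ with probability at least $p>0$. Let $\mathcal M^*$ be the chain with transition matrix $Q$, where
$$Q=\frac{P+pI}{1+p},\qquad\vartheta=\frac p{1+p}.$$
The main theorem of Bordewich and Dyer [3, Theorem 7] bounds the mixing time of $\mathcal M^*$ by $\lceil eD^2/(\vartheta\delta^2)\rceil\lceil\log\varepsilon^{-1}\rceil$. We state it in full and prove it as Theorem 4.

A common choice of metric is *transition distance*, the least number of steps in which $\mathcal M$ can pass from $x$ to $y$. This is a metric when $\mathcal M$ is irreducible and $P(v,w)>0$ implies $P(w,v)>0$.

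**Theorem 1** ([3, Theorem 2]). *Suppose that the metric $\mathrm d$ is transition distance, that $S$ consists of the pairs at distance $1$, and that $\beta\le1$. Let $p$ be the least non-zero entry of $P$, and put $\tau_1=\lceil eD^2/p\rceil\lceil\log\varepsilon^{-1}\rceil$. Then*

*(i) $\mathcal M^*$ has mixing time at most $\tau_1$;*

*(ii) from any initial state, the law of $\mathcal M$ after $\mathrm{Bin}(\tau_1,(1+p)^{-1})$ steps is within $\varepsilon$ of $\pi$ in total variation.*

Setting $\delta=1$ in the main theorem gives this with $(1+p)/p$ in place of $1/p$. Section 5 removes the extra factor by a small change to the parabola.

## 3 An illustrative example

As in [3], take simple random walk on the cycle $\mathbb Z_n$ with graph distance. Here $\delta=1$, $p=\frac12$, and $Qg(u)$ is the average of $g(u-1)$, $g(u)$ and $g(u+1)$. The Lipschitz constant alone need not register progress, since $Q$ does not change a function in the interior of an arc on which it is linear. So suppose instead that $g$ satisfies the concave bound
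$$g(u)-g(v)\le\varphi(\mathrm d(u,v)),\qquad\text{where }\varphi(s)=s(2D-s).$$

Fix $1\le r\le D$, let $b=\varphi'(r)\ge0$, and write $g(0)-g(r)=\varphi(r)-\sigma$. We have
$$3\big(Qg(0)-Qg(r)\big)=[g(-1)-g(r-1)]+[g(0)-g(r)]+[g(1)-g(r+1)].$$
The first bracket is at most $\varphi(r)$, and the second equals $\varphi(r)-\sigma$. For the third, note that
$$g(1)\le g(r)+\varphi(r-1)=g(0)-b-(1-\sigma),$$
while the tangent to $\varphi$ at $r$ gives $g(0)-g(r+1)\le\varphi(r)+b$. Hence the third bracket is at most $\varphi(r)-(1-\sigma)$, and
$$Qg(0)-Qg(r)\le\varphi(r)-\tfrac13.$$

The self-loop gains $\sigma$ and the step from $0$ towards $r$ gains $1-\sigma$, so the unknown $\sigma$ cancels. The second gain arises because $g(1)$ lies at least $1-\sigma$ below $g(0)-b$, and every $b$-Lipschitz majorant of $g$ is at least $g(0)-b$ at the point $1$. This description makes sense in any metric space.

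## 4 Main Theorem

Fix $\delta>0$. The states lying at least $\delta$ from $x$ on the way to $y$ form the set
$$F(x,y)=\{z:\ \mathrm d(x,z)\ge\delta,\ \ \mathrm d(x,z)+\mathrm d(z,y)=\mathrm d(x,y)\}.$$
Following [3], let $p(\delta)=\min_{(v,w)\in S}P(v,F(v,w))$. In this section we assume that $\beta\le1$ and $0<p\le p(\delta)$, and define $Q$, $\vartheta$ and $\mathcal M^*$ as in Section 2.2. The statement in [3] is the case $p=p(\delta)$.

The two hypotheses enter only through the following observations.

**Proposition 2.**

*(i) If $h$ is $b$-Lipschitz, then so is $Ph$.*

*(ii) $P(x,F(x,y))\ge p$ whenever $x\ne y$.*

*Proof.* (i) For $(v,w)\in S$ we have $Ph(v)-Ph(w)=\mathbb E[h(V)-h(W)]\le b\,\mathrm d(v,w)$. Now sum along a geodesic.

(ii) Let $(x,z_1)\in S$ be the first edge of a geodesic from $x$ to $y$. Then $F(x,z_1)\subseteq F(x,y)$ by the triangle inequality. □

Our lemma says that if a linear bound on the differences of a function has some slack on the way from $x$ to $y$, then one step of $\mathcal M^*$ transfers a fraction $\vartheta$ of that slack to the pair $(x,y)$.

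**Lemma 3.** *Let $x\ne y$ and $a,b,\gamma\ge0$. Suppose that $g:\Omega\to\mathbb R$ satisfies*
$$g(u)-g(v)\le a+b\,\mathrm d(u,v)\qquad(u,v\in\Omega),\tag{1}$$
$$g(z)-g(y)\le a+b\,\mathrm d(z,y)-\gamma\qquad(z\in F(x,y)).\tag{2}$$
*Then $Qg(x)-Qg(y)\le a+b\,\mathrm d(x,y)-\vartheta\gamma$.*

*Proof.* Put $\ell=a+b\,\mathrm d(x,y)$, and define
$$h(u)=\max_{w\in\Omega}\{g(w)-b\,\mathrm d(w,u)\},\qquad k=h-g.$$
As a maximum of $b$-Lipschitz functions, $h$ is $b$-Lipschitz. Taking $w=u$ shows that $k\ge0$, and (1) shows that $k\le a$. By Proposition 2(i),
$$Pg(x)-Pg(y)=Ph(x)-Ph(y)+Pk(y)-Pk(x)\le\ell-Pk(x).$$
For $z\in F(x,y)$, taking $w=x$ and using (2) gives
$$k(z)\ge g(x)-b\,\mathrm d(x,z)-g(z)\ge g(x)-g(y)-\ell+\gamma.$$
Since $k\ge0$, Proposition 2(ii) gives $Pk(x)\ge p\min_{F(x,y)}k\ge p\,(g(x)-g(y)-\ell+\gamma)$. Therefore
$$Pg(x)-Pg(y)+p\,(g(x)-g(y))\le(1+p)\ell-p\gamma,$$
and we divide by $1+p$. □

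**Theorem 4** ([3, Theorem 7]). *Let $\mathcal M$ have a path coupling with $\beta\le1$ relative to $S$ and the path metric $\mathrm d$. Let $\delta>0$ and $0<p\le p(\delta)$, and put*
$$\tau=\Big\lceil\frac{eD^2}{\vartheta\delta^2}\Big\rceil\lceil\log\varepsilon^{-1}\rceil.$$
*Then*

*(i) $\mathcal M^*$ has mixing time at most $\tau$;*

*(ii) from any initial state, the law of $\mathcal M$ after $\mathrm{Bin}(\tau,(1+p)^{-1})$ steps is within $\varepsilon$ of $\pi$ in total variation. The same holds with $\tau$ replaced by the mixing time of $\mathcal M^*$.*

*Proof.* Let $c=\vartheta\delta^2$ and $\varphi(s)=s(2D-s)$. Take any $f$ with $\operatorname{osc}f\le1$, and write $f_t=Q^tf$. We show by induction on $t$ that
$$ct\,\big(f_t(x)-f_t(y)\big)\le\varphi(\mathrm d(x,y))\qquad(x,y\in\Omega).\tag{3}$$
This is trivial when $t=0$ or $x=y$. Assume it for $t$, fix $x\ne y$, and put $r=\mathrm d(x,y)$. We have the identity
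$$\varphi(s)=r^2+2(D-r)s-(s-r)^2,$$
and $\mathrm d(z,y)\le r-\delta$ for $z\in F(x,y)$. So Lemma 3 applies to $g=ctf_t$ with $a=r^2$, $b=2(D-r)$ and $\gamma=\delta^2$. It gives
$$ct\,\big(f_{t+1}(x)-f_{t+1}(y)\big)\le\varphi(r)-c.$$
Adding $c\,(f_{t+1}(x)-f_{t+1}(y))\le c$ completes the induction.

Let $N=\lceil eD^2/c\rceil$. Since $\varphi\le D^2$, inequality (3) and scaling show that $\operatorname{osc}Q^Nf\le e^{-1}\operatorname{osc}f$ for every $f$. Hence $\operatorname{osc}Q^t\mathbf 1_A\le\varepsilon$ for all $A\subseteq\Omega$ and $t\ge\tau$. As $\pi Q=\pi$, the number $\pi(A)$ is an average of the values $Q^t\mathbf 1_A(x)=Q^t(x,A)$, so it is within $\varepsilon$ of each of them. This proves (i).

For (ii), the expansion $Q^t=\sum_j\binom tj(1-\vartheta)^j\vartheta^{t-j}P^j$ shows that $t$ steps of $\mathcal M^*$ give the same law as $\mathrm{Bin}(t,(1+p)^{-1})$ steps of $\mathcal M$. □

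### 4.1 Application: a bound independent of the diameter

The papers [2,9,10] obtain total variation bounds of order $\mathrm d(x,y)/\sqrt t$ for lazy or continuous-time chains, under hypotheses somewhat different from ours. For $\mathcal M^*$, the same induction gives a bound of this form.

**Corollary 5.** *Under the hypotheses of Theorem 4, for all $x,y\in\Omega$ and integers $N\ge1$,*
$$\mathrm{d_{TV}}\big(Q^N(x,\cdot),Q^N(y,\cdot)\big)\le\frac{2\,\mathrm d(x,y)}{\delta\sqrt{\vartheta N}}.$$

*Proof.* Let $L=\sqrt{cN}$, and redefine $\varphi(s)$ to be $s(2L-s)$ for $s\le L$ and $L^2$ for $s\ge L$. We claim that (3) holds for $t\le N$. For a pair at distance $r\ge L$ this is immediate from $ct\le L^2$. For $0<r<L$, the line $r^2+2(L-r)s$ lies above $\varphi$ on $[0,\infty)$ and exceeds it by $(s-r)^2$ when $s\le r$. So the inductive step applies with $b=2(L-r)$. Finally take $t=N$ and $f=\mathbf 1_A$, and use $\varphi(s)\le2Ls$. □

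## 5 A modified parabola when d is transition distance

When all distances are integers, the line in Lemma 3 need only lie above the parabola at integer points. We may therefore use a chord in place of a tangent, which doubles the gain.

*Proof of Theorem 1.* Take $\delta=1$. Since $w\in F(v,w)$ and $P(v,w)\ge p$ for $(v,w)\in S$, we have $p\le p(1)$.

If $p>\frac12$, each row of $P$ has a single non-zero entry. The transition graph is connected and undirected, so $\mathcal M$ alternates between two states and $p=1$. Then $Q$ has identical rows and (i) is trivial. Assume now that $p\le\frac12$.

For each integer $1\le r\le D$, we have
$$\psi(s):=s(2D+1-s)=r(r+1)+2(D-r)s-(s-r)(s-r-1).$$
The product $(s-r)(s-r-1)$ is non-negative for integer $s$, vanishes at $s=r$, and is at least $2$ for $s\le r-1$. With $\operatorname{osc}f\le1$ and $f_t=Q^tf$, we claim that
$$(2D+2\vartheta t)\big(f_t(x)-f_t(y)\big)\le\psi(\mathrm d(x,y))\qquad(x,y\in\Omega).$$
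This is trivial for $x=y$, and holds for $t=0$ because $\psi\ge2D$ on $[1,D]$. For the inductive step at a pair with $\mathrm d(x,y)=r\ge1$, apply Lemma 3 to $g=(2D+2\vartheta t)f_t$ with $a=r(r+1)$, $b=2(D-r)$ and $\gamma=2$. Then add $2\vartheta(f_{t+1}(x)-f_{t+1}(y))\le2\vartheta$.

Let $N=\lceil eD^2/p\rceil$. Using $p\le\frac12$, $D\ge1$ and $e\le3$ in turn,
$$2D+2\vartheta N\ \ge\ 2D+\tfrac43eD^2\ \ge\ eD^2+\big(2+\tfrac e3\big)D\ \ge\ eD(D+1).$$
Since $\psi\le D(D+1)$ on $[0,D]$, it follows that $\operatorname{osc}Q^Nf\le e^{-1}\operatorname{osc}f$ for every $f$. This gives (i) as in Theorem 4. In both cases, (ii) follows from (i) by the binomial expansion of $Q^t$. □

## References

[1] B. Andrews and J. Clutterbuck, Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue, *Analysis & PDE* **6** (2013), 1013–1024.

[2] S. Bai, H. Cheng and B. Hua, Harmonic functions on graphs with nonnegative Ollivier–Ricci curvature, arXiv:2612.13096, 2026.

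[3] M. Bordewich and M. Dyer, Path coupling without contraction, *Journal of Discrete Algorithms* **5** (2007), 280–292.

[4] R. Bubley and M. Dyer, Path coupling: A technique for proving rapid mixing in Markov chains, in *Proc. 38th Annual IEEE Symposium on Foundations of Computer Science*, 1997, pp. 223–231.

[5] Y. Ding, S. Liu and C. Zhou, A short proof of polynomial growth under nonnegative Ollivier–Ricci curvature, arXiv:2612.15157, 2026.

[6] J. Jost, F. Münch and C. Rose, Liouville property and non-negative Ollivier curvature on graphs, arXiv:1903.10796, 2019.

[7] M. Luby, D. Randall and A. Sinclair, Markov chain algorithms for planar lattice structures, *SIAM Journal on Computing* **31** (2001), 167–192.

[8] E. J. McShane, Extension of range of functions, *Bulletin of the American Mathematical Society* **40** (1934), 837–842.

[9] F. Münch, Non-negative Ollivier curvature on graphs, reverse Poincaré inequality, Buser inequality, Liouville property, Harnack inequality and eigenvalue estimates, arXiv:1907.13514, 2019.

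[10] F. Münch and J. Salez, Mixing time and expansion of non-negatively curved Markov chains, arXiv:2206.08294, 2022.

[11] Y. Ollivier, Ricci curvature of Markov chains on metric spaces, *Journal of Functional Analysis* **256** (2009), 810–864.

[12] C. Zhou, Pointwise subexponential growth and near-diffusive displacement on bounded-degree graphs with non-negative Ollivier–Ricci curvature, arXiv:2607.27162, 2026.
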